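# On the Price of the First Stage in Two-Stage Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage bandit retrieves $h$ of $k$ arms and lets a ranker play one of them. Liu et al. bounded its regret by the ranker's regret $R_2$ plus a first-stage term that grows with the horizon. We determine what the first stage must cost when the ranker is a black box. Our first stage observes which candidate was played, but no features, scores or rewards. For every $h\ge2$ and every ranker that plays its highest-scoring candidate, optimistic or not, the regret is at most $(1+O(1/h))R_2+O(\bar\Delta k/h)$, where $\bar\Delta$ is the largest gap. We prove that the best possible multiplier of $R_2$ is $1+(1+o(1))/h$, and that it becomes $\Theta(k/h)$ for unrestricted rankers. A refined form of the additive term is optimal for every vector of means, up to a constant factor and the loss of one round.

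**KEYWORDS:** Multi-Armed Bandit, Two-Stage Systems, Black-Box Reduction

## 1 INTRODUCTION

Large recommendation platforms cannot run their most accurate model on every item. A cheap first stage therefore proposes a few candidates, and an expensive ranker chooses among them [5]. The ranker may run on the user's device, with private features and scores. This raises a basic question: how much regret does candidate generation add to that of the ranker?

Liu et al. [10] formulated this question as a two-stage stochastic bandit with $k$ arms, $h$ candidates and horizon $n$. For a first stage without features, their main theorem states

$$R(n)\le \frac{16(k-1)}{h\bar\Delta}\Big(1+\log\frac{\Gamma nh\bar\Delta^2}{16(k-1)}\Big)+(2k-1)\bar\Delta+R_2(n,h),\tag{1}$$

where $\log\Gamma=\Theta(k)$ and $R_2$ is the second-stage regret. The strongest later result we know is due to Tong et al. [12]. With probability $1-p$, they add only $O((k/h)\log(k/p))$ to the usual LinUCB bound. Their method controls both stages: it needs optimistic scores, replaces them by their running minima, and uses them to retain candidates. We leave the ranker unchanged and never see its scores.

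The first challenge is that a small ranking error can have a long effect. If one error evicts the best arm, finding it again takes about $k/h$ rounds. The second challenge is that a low-regret ranker may reorder similar arms forever, so its choices need not follow any fixed preference model.

We address the first challenge with a pool of past winners whose sampling weights decay slowly. We address the second by analyzing each gap threshold separately, which charges every ranking error exactly its size. Our contributions are as follows.

- **A black-box upper bound.** For every index ranker (Definition 1) and all $h\ge2$,
$$R(n)\le(1+O(1/h))R_2(n,h)+O(D_n),\qquad D_n\le\bar\Delta\min\{n,k/h\},$$
with absolute constants (Theorems 1 and 2).
- **The optimal multiplier.** The best coefficient of $R_2$ is $1+(1+o(1))/h$, even for first stages that use rewards (Theorem 3). In particular, coefficient one is impossible.
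- **Tightness of the other ingredients.** The term $D_n$ is necessary for every vector of means (Theorem 4). Without the index property, the optimal multiplier is $\Theta(k/h)$ (Proposition 1).

## 2 PRELIMINARIES

Section 2.1 describes the two stages, and Section 2.2 defines the quantities in our bounds.

### 2.1 System Modeling

Arm $i\in[k]$ has a fixed mean $\mu_i$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. Let $\bar\Delta=\max_i\Delta_i$, let $2\le h\le k$, and write $m=h-1$. In round $t$, the first stage offers a set $S_t$ of exactly $h$ arms. The ranker plays some $a_t\in S_t$ and receives a reward with mean $\mu_{a_t}$.

The first stage knows neither the features nor the ranker's rule. Our algorithms observe only $a_t$. Our lower bounds also allow the first stage to observe rewards.

**Definition 1 (Index Ranker).** *An index ranker fixes a strict order $\succ_t$ on $[k]$ before $S_t$ is drawn, and plays the highest arm of $S_t$. The order may depend on $t$, on features or other side information, on past played arms and rewards, and on private randomness. It has no other dependence on past candidate sets.*

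Such a ranker only needs to evaluate its scores on $S_t$. Examples are UCB, LinUCB, kernel UCB, and greedy play with any model trained on the observed rewards, with ties broken by label.

### 2.2 Problem Formulation

The regret is $R(n)=\mathbb E\sum_{t\le n}\Delta_{a_t}$. The second-stage regret on the same instance is

$$R_2(n,h)=\sup\ \mathbb E\sum_{t=1}^n\Big(\max_{i\in S_t}\mu_i-\mu_{a_t}\Big).$$

The supremum is over randomized rules that choose $h$-sets knowing the instance, the past and $\succ_t$. For a deterministic ranker, the past determines $\succ_t$. Then $R_2$ is the ordinary regret against adaptively chosen candidate sets, as used in [8].

Let $G_x=\{i:\Delta_i\le x\}$. The *discovery cost* is

$$D_n=\int_0^{\bar\Delta}\min\Big\{n,\frac{k}{h|G_x|}\Big\}\,dx\ \le\ \bar\Delta\min\{n,k/h\}.$$

Call $c\ge0$ *achievable for $h$* if there is a finite $C$ with the following property. For all $k$ and $n$, some first stage guarantees $R(n)\le cR_2(n,h)+CD_n$ for every instance and index ranker. The *optimal multiplier* $c^*(h)$ is the infimum of the achievable values.

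## 3 TWO-STAGE BANDITS

Section 3.1 gives the first stage for $h\ge3$. Section 3.2 adapts it to $h=2$.

### 3.1 Two-Stage Bandit with Winner-Feedback Retrieval

We always offer the last winner, called the *incumbent*. The other $m$ candidates come from a mixture of three sources:

- Uniform sampling discovers good arms.
- A pool with weights $1/z_i$ retains them through ranking errors.
- Past play counts restore them quickly once they have won often.

**Algorithm 1: Winner-Feedback Retrieval**

*Parameters:* $\alpha,\beta,\gamma>0$ with sum $1$, $\eta\in(0,1)$, and $\rho\in(0,1]$.

*Initialization:* an arbitrary incumbent $c$, counts $W_i=0$, and pool $P=\emptyset$.

In each round $t=1,2,\dots$:

1. Set $w_t(i)=1/z_i$ for $i\in P$ and $w_t(i)=0$ otherwise. Set
$$q_t(i)=\alpha W_i/t+\beta/k+\gamma w_t(i).$$
2. Start with $S_t=\{c\}$. Then, $m$ times, add an arm from outside $S_t$, drawn with probability proportional to $q_t$.
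3. Offer $S_t$ and observe $a_t$. Set $c\leftarrow a_t$ and increase $W_{a_t}$ by one.
4. *(Discount.)* If $a_t\in P$, multiply $z_{a_t}$ by $1-\eta$.
5. *(Admission.)* Toss a coin with heads probability $\rho$. If it shows heads and $a_t\notin P$, add $a_t$ to $P$ and then set $z_{a_t}=|P|$.
6. *(Shift.)* Add to every $z_i$, $i\in P$, the least $\lambda\ge0$ for which $\sum_{i\in P}1/(z_i+\lambda)\le1$.

Line 6 ensures that $w_t$ and $q_t$ have total mass at most one. It is the normalization used in log-barrier mirror descent [2, 6]. The algorithm needs no knowledge of $n$, the gaps or $R_2$.

### 3.2 Two-Stage Bandit with Two Candidates

When $h=2$, the incumbent leaves no room to compare two challengers. We therefore occasionally omit it. To limit the cost, an arm may enter such a comparison only with a *ticket* earned by an earlier win.

**Algorithm 2: Winner-Feedback Retrieval with Tickets**

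Use the state of Algorithm 1 and a further parameter $\sigma\in(0,1)$. Initially no arm has a ticket. In each round:

1. Compute $w_t$ and $q_t$ as in Algorithm 1.
2. With probability $\sigma$, hold a *trial*. Make two independent draws from $w_t$, with any missing mass giving a blank. The *entrants* are the distinct drawn arms that hold tickets.
   - Two entrants are offered as $S_t$, and the played arm wins the trial. This is an *extra round*.
   - A sole entrant wins the trial without being played.
   - The winner, if any, gives up its ticket, and its $z$ is multiplied by $1-\eta$.
3. If the round is not extra, it is a *main round*. Run Lines 2, 3 and 5 of Algorithm 1 with $q_t$. Give $a_t$ a ticket unless it already holds one.
4. Run the shift in Line 6 of Algorithm 1.

## 4 REGRET ANALYSIS

We state the lemmas and theorems here and prove them in Appendix A.

### 4.1 Upper Bound of Algorithm 1

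Fix a nonempty set $G\subsetneq[k]$ of *good* arms. Let $L_t$ be the set of arms that $\succ_t$ places strictly below every good arm.

**Definition 2.** *Round $t$ is bad if $a_t\notin G$. A bad round is a miss if $a_t\in L_t$, and an inversion otherwise. Let $N$, $Q$ and $V$ count the bad rounds, misses and inversions up to time $n$, so that $N=Q+V$.*

In an inversion, the ranker prefers its choice to some good arm, which need not have been offered. The first lemma shows that $R_2$ pays even for these unobserved errors. Let $\tilde a_t$ have the largest mean in $\{i:i\preceq_t a_t\}$, and put $I_n=\sum_{t\le n}(\mu_{\tilde a_t}-\mu_{a_t})$.

**Lemma 1 (Regret Decomposition).** *We have $\mathbb EI_n\le R_2(n,h)$. Moreover, suppose that $c_1,c_3\ge0$, $c_2\ge1$, and*
$$\mathbb EN\le c_1\mathbb EV+c_2\frac{k}{h|G|}+c_3\quad\text{for every }G.$$
*Then $R(n)\le c_1\mathbb EI_n+c_2D_n+c_3\bar\Delta$.*

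It remains to count misses. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\succ_t$ and everything before round $t$. The next lemma says that whenever a miss is likely, each good arm has a proportionate chance to win.

**Lemma 2 (Odds of a Miss).** *For every $g\in G$,*
$$\mathbb P_t(a_t=g)\ge m\,q_t(g)\,\mathbb P_t(\mathrm{miss}).$$
*Also, $\mathbb P_t(\mathrm{miss})\le e^{-mq_t(G)}$.*

Fix an analysis parameter $\delta\in(0,1)$, and set

$$\eta'=\log\frac1{1-\eta},\quad \ell=\log\frac e\delta,\quad \omega=\frac1{e^{\alpha\delta m}-1},\quad \kappa=\frac{\eta'+(e-1)\rho\ell}{m\gamma\eta(1-\delta)^2}.$$

**Definition 3.** *Round $t$ is settled if $q_t(G)\ge\alpha\delta$. Otherwise, it is a discovery round if it starts with $P\cap G=\emptyset$, and a retention round if not. Let $Q_{\rm set}$, $Q_{\rm dis}$ and $Q_{\rm ret}$ count the misses of each type.*

**Lemma 3 (Discovery and Settled Rounds).**
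$$\mathbb EQ_{\rm dis}\le\frac{k}{\beta\rho m|G|},\qquad \mathbb EQ_{\rm set}\le\omega(\mathbb EV+1).$$

Retention rounds require a deterministic property of the pool. At the end of round $t$, let $M_t$ be the pool size, $J_t$ the number of discounts so far, and $\Lambda_t$ the sum of all shifts $\lambda$ so far. Put $Y_t=M_t+\Lambda_t$, with $Y_0=0$.

**Lemma 4 (Pool Budget).** *Under either algorithm, at the end of round $t$, the value $z_i$ of any pool arm plus the total amount removed from it by discounts is at most $Y_t$. Furthermore,*
$$(1-\delta)Y_t\le\eta'J_t+\ell M_t.$$

A light arm wins rarely, but each win removes a large amount from its $z$. These two effects cancel, so every miss uses up a fixed amount of the pool budget in expectation. This is why no $\log k$ or $\log n$ appears below.

**Lemma 5 (Retention Rounds).**
$$\mathbb EQ_{\rm ret}\le\kappa(\mathbb EN+1)+\frac{\ell}{m\gamma\eta(1-\delta)}.$$

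Substituting Lemmas 3 and 5 into $N=Q+V$ gives

$$(1-\kappa)\mathbb EN\le(1+\omega)\mathbb EV+\frac{k}{\beta\rho m|G|}+\kappa+\omega+\frac{\ell}{m\gamma\eta(1-\delta)}.\tag{2}$$

**Theorem 1 (Regret Upper Bound of Algorithm 1).** *Let $3\le h\le k$ and $0<\varepsilon\le1/10$. Run Algorithm 1 with*
$$\alpha=\beta=\eta=\varepsilon,\qquad\gamma=1-2\varepsilon,\qquad\rho=\frac{\varepsilon^2}{4\log(e/\varepsilon)}.$$
*For every instance, index ranker and horizon,*

$$R(n)\le\frac{1}{1-e^{-\varepsilon^2(h-1)}}\Big(1+\frac{1+7\varepsilon}{h-2-7\varepsilon}\Big)R_2(n,h)+\frac{41\log(e/\varepsilon)}{\varepsilon^3}D_n.$$

*The same bound holds with $\mathbb EI_n$ in place of $R_2(n,h)$.*

The multiplier is $1+(1+7\varepsilon)/h+O_\varepsilon(h^{-2})$. Taking $\varepsilon=1/10$ gives the bound in the introduction.

This tuning favors the multiplier and leaves a large constant on $D_n$. For large $h$, both constants can be close to one. Taking $\alpha=\gamma=h^{-1/2}$, $\eta=\delta=1/2$ and $\rho=1$ in (2), Lemma 1 gives

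$$R(n)\le\big(1+O(h^{-1/2})\big)\big(R_2(n,h)+D_n\big)+O(h^{-1/2})\bar\Delta.$$

### 4.2 Upper Bound of Algorithm 2

A trial gives a good arm two chances to be drawn but causes at most one discount. This factor of two replaces the factor $m$ in Lemma 5.

**Theorem 2 (Regret Upper Bound of Algorithm 2).** *Let $h=2$ and $\varepsilon=1/200$. Run Algorithm 2 with $\alpha=\beta=\eta=\sigma=\varepsilon$, $\gamma=1-2\varepsilon$ and $\rho=\varepsilon^3$. There is an absolute constant $C$ such that, for every instance, index ranker and horizon,*
$$R(n)\le C(\mathbb EI_n+D_n)\le C\big(R_2(n,2)+D_n\big).$$

### 4.3 Lower Bound

The lower bounds use Gaussian rewards with unit variance. We begin with the multiplier.

**Theorem 3 (Optimal Multiplier).** *Fix any first stage, an integer $b\ge1$ and $\Delta>0$, and let $n=4b$. There are an instance with $\bar\Delta=\Delta$ and a deterministic index ranker such that $R_2(n,h)\le b\Delta$ and*
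$$R(n)\ge b\Delta\Big(1+\frac{1-h/k-\frac\Delta2\sqrt{b/k}}{h+1}-e^{-b/2}\Big).$$
*Consequently $c^*(h)\ge1+1/(h+1)$ for all $h\ge2$, and*
$$c^*(h)=1+\frac{1+o(1)}h\qquad(h\to\infty).$$

The additive term is needed even when the ranker makes no errors.

**Theorem 4 (Discovery Lower Bound).** *Fix any first stage, horizon and vector of means. Let the ranker sort by true mean, so that $R_2=0$. For some relabeling of the arms, $R(n)\ge(D_n-\bar\Delta)/2$.*

Finally, consider rankers that may choose from $S_t$ by any rule. For these, define $R_2$ against candidate sets chosen from the instance and the past.

**Proposition 1 (Unrestricted Rankers).**

*(a) Offering the incumbent and $m$ uniformly chosen other arms gives $R(n)\le(1+k/m)R_2(n,h)+2D_n$ for every ranker.*

*(b) Let $k\ge4$, let $b$ be a positive multiple of $2h$, and let $n=bk/(2h)$. For every first stage, there are an instance with $\bar\Delta>0$ and a ranker such that $R_2(n,h)\le b\bar\Delta$ and $R(n)\ge\frac{k}{10h}b\bar\Delta$.*

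Since $b$ is arbitrary and $D_n\le\bar\Delta k/h$, the optimal multiplier for unrestricted rankers is $\Theta(k/h)$.

## 5 EVALUATION

We evaluate the bounds analytically for LinUCB, the ranker used in [10]. We report no experiments.

### 5.1 Setup

Let $\mu_i=\langle\theta^*,\phi_i\rangle$ in $\mathbb R^d$, with $\|\theta^*\|\le1$, $\|\phi_i\|\le1$ and conditionally 1-sub-Gaussian noise. Let $A_t=I+\sum_{s<t}\phi_{a_s}\phi_{a_s}^\top$, and let $\hat\theta_t$ be the corresponding ridge estimate. The ranker uses the scores

$$U_t(i)=\langle\hat\theta_t,\phi_i\rangle+r\|\phi_i\|_{A_t^{-1}},\qquad r=1+\sqrt{2\log n+d\log(1+n/d)}.$$

Let $\Delta_{\min}$ be the smallest positive gap.

### 5.2 Results and Discussion

**Corollary 1.** *For $n\ge2$, the first stages of Theorem 1 (with $\varepsilon=1/10$) and Theorem 2 give*
$$R(n)=O\Big(\min\Big\{d\sqrt n\log n,\ \frac{d^2\log^2n}{\Delta_{\min}}\Big\}+D_n\Big).$$

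The table compares the additive terms for $\bar\Delta=1$.

| Result | Ranker | First stage uses | Additive term |
|---|---|---|---|
| Liu et al. [10], as stated | LinUCB, for example | played arms, rewards | $O(\frac kh(k+\log n))$ |
| Tong et al. [12], $h/2$ challengers | LinUCB with clipped scores | candidate scores | $O(\frac kh\log\frac kp)$ |
| Theorems 1 and 2 | any index ranker | played arms | $O(D_n)$, at most $O(\frac kh)$ |

The term $D_n$ can be far below $k/h$. For gaps evenly spaced in $[0,1]$, it is $O((\log k)/h)$.

Two qualifications apply. First, the bounds of [12] hold with high probability and have coefficient one on the LinUCB bound. Ours hold in expectation and carry the multiplier that Theorem 3 requires of a black-box guarantee.

Second, (1) cannot hold in the full generality in which it is printed. For $h=1$ and three arms with gaps $0,\Delta,1$, it would give $O(\log n)$ regret uniformly in $\Delta$. This contradicts the two-armed $\Omega(\sqrt n)$ lower bound [9, Chapter 15]. Our proofs use no result of [10].

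## 6 RELATED WORK

### 6.1 Two-Stage Recommender Systems

Hron et al. [7] studied how exploration in the two stages should be coordinated. In [8], they observed that a ranker's guarantee against adaptive contexts controls its share of the regret, and showed that natural nominator training rules can still cause linear regret. Liu et al. [10] introduced the problem studied here.

The closest upper bound is that of Tong et al. [12], from whom we take the term "discovery cost." They also prove a lower bound of order $\Delta_{\min}\min\{n,k/h\}$ for policies with uniformly sampled challengers. Yang et al. [13] reduce scoring costs through inner-product search, which requires access to the features.

### 6.2 Bandits with Relative Feedback

Keeping the last winner is the idea behind Winner Stays [3], which assumes fixed preference probabilities. Saha and Gaillard [11] allow such probabilities to be corrupted. Our setting has no reference preference matrix, and errors are measured by differences of mean rewards.

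Our analysis borrows three further ideas. The shift comes from log-barrier methods [2, 6]. Bounding a loss by a fraction of itself, as in (2), is the self-bounding technique [14]. The symmetry by which an outsider beats $h$ exchangeable candidates with probability $1/(h+1)$ underlies stable lotteries in committee selection [4].

## 7 CONCLUSION

Observing the played arm is enough to retrieve candidates for any index ranker. The price is a multiplier $1+\Theta(1/h)$ on the ranker's regret and a discovery cost bounded independently of the horizon. Both are necessary. The exact value of $c^*(h)$ for fixed $h$ remains open. So does a comparable bound for Thompson sampling, whose usual guarantee does not let the candidate set depend on the current random order.

## A APPENDIX

### A.1 Related Proofs for Theorem 1

We use the following maximal bound. If $\xi_1,\xi_2,\dots$ are independent Bernoulli$(p)$ variables and $\tau\in\{0,\dots,n\}$ is any random variable, then

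$$\mathbb E\sum_{t\le\tau}\xi_t\le(e-1)p\,\mathbb E\tau+1.\tag{3}$$

Indeed, let $Z_t=\sum_{s\le t}\xi_s-(e-1)pt$. Then $e^{Z_t}$ is a nonnegative supermartingale starting at one. Ville's inequality gives $\mathbb P(\sup_tZ_t\ge u)\le e^{-u}$, so $\mathbb EZ_\tau\le\mathbb E\sup_tZ_t\le1$. In particular, $\tau$ need not be a stopping time.

**Proof of Lemma 1.** Consider a rule that simulates the first stage and, knowing $\succ_t$, computes $a_t$ and $\tilde a_t$. If $\tilde a_t\notin S_t$, it substitutes $\tilde a_t$ for a member of $S_t\setminus\{a_t\}$. The resulting $h$-set still has highest arm $a_t$, and its largest mean is $\mu_{\tilde a_t}$. By Definition 1, the joint law of the orders, plays and rewards is unchanged. The ranker's regret against this rule is $\mathbb EI_n$, so $\mathbb EI_n\le R_2(n,h)$.

For $G=G_x$, round $t$ is bad exactly when $x<\Delta_{a_t}$. It is an inversion exactly when $\Delta_{\tilde a_t}\le x<\Delta_{a_t}$. Hence

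$$\int_0^{\bar\Delta}N(G_x)\,dx=\sum_{t\le n}\Delta_{a_t},\qquad\int_0^{\bar\Delta}V(G_x)\,dx=I_n.$$

Since $N\le n$ and $c_2\ge1$, the hypothesis remains true with $\min\{n,k/(h|G|)\}$ in place of $k/(h|G|)$. Integrating over $x$ proves the claim. ∎

**Proof of Lemma 2.** A miss means $S_t\subseteq L_t$. Both claims are trivial if $c\notin L_t$, so assume $c\in L_t$. The probability that the first $j$ draws are $v_1,\dots,v_j$ is

$$\prod_{i=1}^j\frac{q_t(v_i)}{q_t([k]\setminus\{c,v_1,\dots,v_{i-1}\})},$$

and every denominator is at most one.

Take a sequence $v$ of $m-1$ distinct arms of $L_t\setminus\{c\}$, and insert $g$ in any of the $m$ positions. This adds a factor of at least $q_t(g)$ to the product and can only decrease the later denominators. In the resulting candidate set, $g$ wins. Different choices of $v$ and of the position give different sequences. Therefore

$$\mathbb P_t(a_t=g)\ge m\,q_t(g)\,\mathbb P_t(\text{the first }m-1\text{ draws lie in }L_t)\ge m\,q_t(g)\,\mathbb P_t(\mathrm{miss}).$$

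Until a good arm is drawn, each draw is good with probability at least $q_t(G)$. Thus $\mathbb P_t(\mathrm{miss})\le(1-q_t(G))^m\le e^{-mq_t(G)}$. ∎

**Proof of Lemma 3.** The type of a round is determined before its draws. In a discovery round, summing Lemma 2 over $g\in G$ shows that a good arm is admitted with conditional probability at least

$$\rho m\frac{\beta|G|}{k}\,\mathbb P_t(\mathrm{miss}).$$

Arms never leave the pool, so this happens in at most one discovery round. Summing over $t$ and taking expectations proves the first bound.

In a settled round, Lemma 2 gives $\mathbb P_t(\mathrm{miss})\le\omega\,\mathbb P_t(\text{no miss})$. A miss requires an incumbent outside $G$. It therefore suffices to show that at most $V+1$ rounds start with such an incumbent and are not misses.

Each such round is either an inversion with incumbent outside $G$, or moves the incumbent into $G$. The number of moves into $G$ is at most one more than the number of moves out. Every move out is an inversion with incumbent in $G$. The total is thus at most $V+1$. ∎

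**Proof of Lemma 4.** Drop the subscript $t$ and assume $M\ge1$, the other case being trivial. The $j$-th admitted arm enters with value $j\le M$ and gains at most $\Lambda$ from shifts. This proves the first claim.

Write $z_{(j)}$ for that arm's current value, and consider $\Psi=\sum_j\log(z_{(j)}/j)$, summed over the current pool. An admission leaves $\Psi$ unchanged, and a discount lowers it by $\eta'$. A shift by $\lambda>0$ ends at values $z_i'$ with $\sum_i1/z_i'=1$, so it raises $\Psi$ by

$$-\sum_i\log(1-\lambda/z_i')\ge\lambda.$$

Hence $\Psi\ge\Lambda-\eta'J$. On the other hand, $z_{(j)}\le Y$ and $M!\ge(M/e)^M$. Using $\log(eu)\le u$ with $u=\delta Y/M$, we get

$$\Psi\le M\log\frac{eY}M\le\delta Y+M\log\frac1\delta.$$

Combine the two bounds and substitute $\Lambda=Y-M$. ∎

**Proof of Lemma 5.** Let $\tau$ be the last retention round up to time $n$, or $0$ if there is none. If $\tau\ge1$, then $q_\tau(G)<\alpha\delta$, so good arms were played fewer than $\delta\tau$ times before round $\tau$. In either case,

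$$(1-\delta)\tau\le N+1.\tag{4}$$

Let $g$ be the first good arm admitted. Its identity is determined before any retention round begins. In such a round, let $y_t$ be the amount removed from $z_g$ by a discount. By Lemma 2,

$$\mathbb E_ty_t\ge\eta z_g\cdot m\frac\gamma{z_g}\,\mathbb P_t(\mathrm{miss})=m\gamma\eta\,\mathbb P_t(\mathrm{miss}).$$

By Lemma 4, the sum of $y_t$ over retention rounds is at most $Y_\tau$ on every sample path. Thus $m\gamma\eta\,\mathbb EQ_{\rm ret}\le\mathbb EY_\tau$.

Now $J_\tau\le\tau$, and $M_\tau$ is at most the number of heads up to round $\tau$. Lemma 4 and (3) give

$$(1-\delta)\mathbb EY_\tau\le\big(\eta'+(e-1)\rho\ell\big)\mathbb E\tau+\ell.$$

Applying (4) completes the proof. ∎

**Proof of Theorem 1.** Take $\delta=\varepsilon$, so that $\ell\ge3$. We have $\eta'\le\varepsilon+\frac59\varepsilon^2$ and $(e-1)\rho\ell\le\frac49\varepsilon^2$. Hence

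$$m\kappa\le\frac{1+\varepsilon}{(1-2\varepsilon)(1-\varepsilon)^2}\le1+7\varepsilon.$$

For the last step, the middle expression has nonnegative Taylor coefficients and is therefore convex. It equals $1$ at $0$ and is below $1.7$ at $1/10$. It follows that $m(1-\kappa)\ge h-2-7\varepsilon\ge h/10$.

Since $\omega\le1/(\varepsilon^2m)$, the last four terms of (2) sum to at most

$$\frac1m\Big(\frac{4\ell}{\varepsilon^3}\frac k{|G|}+1.7+\frac1{\varepsilon^2}+\frac{1.4\ell}\varepsilon\Big)\le\frac{4.1\,\ell}{\varepsilon^3}\frac k{m|G|}.$$

Dividing (2) by $1-\kappa$ yields

$$\mathbb EN\le\frac1{1-e^{-\varepsilon^2m}}\cdot\frac{h-1}{h-2-7\varepsilon}\,\mathbb EV+\frac{41\ell}{\varepsilon^3}\frac k{h|G|}.$$

Apply Lemma 1. ∎

### A.2 Related Proofs for Theorem 2

Take $\delta=\varepsilon$. In this proof, $N$, $V$ and the miss counts refer to main rounds only. The arm played in an extra round gives up a ticket that it earned in a main round. The total number of bad rounds is therefore at most $2N$.

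Conditional on a round being main, its candidate set has the law analyzed in Lemma 2, with $m=1$. Admissions and changes of incumbent occur only in main rounds. The proof of Lemma 3 thus applies to main rounds and gives

$$\mathbb EQ_{\rm dis}\le\frac k{\varepsilon^4|G|},\qquad\mathbb EQ_{\rm set}\le\omega(\mathbb EV+1).\tag{5}$$

Define $g$, $y_t$ and $\tau$ as in the proof of Lemma 5, where a retention round may be main or extra. We split the retention rounds into two cases.

*Case 1: $g$ starts the round with a ticket.* Put $u_t=w_t([k]\setminus L_t)$. A main-round miss requires $c\in L_t$ and a challenger in $L_t$. Its conditional probability is therefore at most

$$1-\gamma u_t\le(1-\gamma)+(1-u_t).$$

Arm $g$ wins a trial whenever one draw is $g$ and the other is blank or in $L_t$. Thus

$$\mathbb E_ty_t\ge\eta z_g\cdot2\sigma w_t(g)(1-u_t)=2\sigma\eta(1-u_t).$$

By Lemma 4, the expected number of misses in this case is at most $(1-\gamma)\mathbb E\tau+\mathbb EY_\tau/(2\sigma\eta)$.

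*Case 2: $g$ starts the round without a ticket.* Let $t_1<\dots<t_j$ be the rounds of this case in which $g$ is played. They are main rounds. Let $\zeta_i$ be the value of $z_g$ at the start of round $t_i$. By Lemma 2 and $q_t(g)\ge\gamma/z_g$, the expected number of misses in this case is at most $\gamma^{-1}\mathbb E\sum_i\zeta_i$.

At $t_i$, arm $g$ receives a ticket, and $z_g$ does not decrease until that ticket is given up. For $i<j$, this happens before $t_{i+1}$ and removes at least $\eta\zeta_i$. For $i=j$, either the same happens by the end of round $\tau$, or $z_g\ge\zeta_j$ at that time. Lemma 4 gives $\eta\sum_i\zeta_i\le Y_\tau$. This case therefore contributes at most $\mathbb EY_\tau/(\gamma\eta)$.

*Combining the cases.* Discounts occur only in trials. Apply (3) to the trial coins and to the admission coins, which we may regard as tossed in every round. Lemma 4 and $\varepsilon=1/200$ give

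$$\mathbb EY_\tau\le\frac{(e-1)(\varepsilon\eta'+\varepsilon^3\ell)\,\mathbb E\tau+\eta'+\ell}{1-\varepsilon}\le1.8\,\varepsilon^2\,\mathbb E\tau+O(1).$$

Consequently,

$$\mathbb EQ_{\rm ret}\le\Big(2\varepsilon+0.9+\frac{1.8\varepsilon}{1-2\varepsilon}\Big)\mathbb E\tau+O(1)\le0.92\,\mathbb E\tau+O(1).$$

As in (4), $(1-\varepsilon)\tau$ is at most $N+1$ plus the number of trials up to round $\tau$. By (3), $(1-e\varepsilon)\mathbb E\tau\le\mathbb EN+2$. Hence $\mathbb EQ_{\rm ret}\le0.94\,\mathbb EN+O(1)$.

Together with (5), this gives $2\,\mathbb EN=O(\mathbb EV+k/|G|)$ with an absolute constant. Since $V$ is at most the total number of inversions, Lemma 1 proves the theorem. ∎

### A.3 Related Proofs for Section 4.3

**Proof of Theorem 3.** Choose $g$ uniformly from $[k]$. Give it mean $\Delta$, give the other arms mean $0$, and let $G=\{g\}$. Independently draw uniform orders $\pi_1,\dots,\pi_n$. The ranker uses $\pi_t$ until $b$ inversions have occurred, and afterwards puts $g$ first.

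For fixed $g$ and $(\pi_t)$, this is a deterministic index ranker. Against any candidate sets, it incurs regret only in inversions. Thus $R_2\le b\Delta$.

Now average over $g$ and the orders. Before the switch, condition on $g$, the past and $S_t$. An inversion has probability $1-1/h$ if $g\in S_t$, and $h/(h+1)$ otherwise. Both are at least $1/2$, so Hoeffding's inequality gives

$$\mathbb EV\ge b\,\mathbb P\big(\mathrm{Bin}(4b,\tfrac12)\ge b\big)\ge b(1-e^{-b/2}).$$

Under the same conditioning, a miss has probability $\mathbf 1\{g\notin S_t\}/(h+1)$. The first $b$ rounds all use the random orders. If $K_g$ counts the offers of $g$ in those rounds, then

$$\mathbb EQ\ge\frac{b-\mathbb EK_g}{h+1}.$$

Let $\mathbb Q_g$ be the law of the first $b$ rounds given $g$. Let $\mathbb Q_0$ be their law with random orders and all means zero. Let $T_g$ count the plays of $g$ in these rounds. The divergence decomposition [9, Lemma 15.1] gives $\mathrm{KL}(\mathbb Q_0,\mathbb Q_g)=\frac{\Delta^2}2\mathbb E_{\mathbb Q_0}T_g$. By Pinsker's inequality,

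$$\mathbb E_{\mathbb Q_g}K_g\le\mathbb E_{\mathbb Q_0}K_g+\frac{b\Delta}2\sqrt{\mathbb E_{\mathbb Q_0}T_g}.$$

Since $\sum_gK_g=bh$ and $\sum_gT_g=b$, averaging over $g$ gives $\mathbb EK_g\le b\big(h/k+\frac\Delta2\sqrt{b/k}\big)$. The average regret is $\Delta\,\mathbb E(V+Q)$, and some fixed $g$ and $(\pi_t)$ attain at least this average. This proves the displayed bound.

Take $\Delta=1/b$ and let $b\to\infty$. Then $R_2\le1$ and $D_n\to0$, so every achievable $c$ is at least $1+(1-h/k)/(h+1)$. Letting $k\to\infty$ gives $c^*(h)\ge1+1/(h+1)$. Conversely, Theorem 1 gives $\limsup_{h\to\infty}h(c^*(h)-1)\le1+7\varepsilon$ for every $\varepsilon\in(0,1/10]$. ∎

**Proof of Theorem 4.** Relabel the arms uniformly at random, and let the ranker break ties by original identity. Even if offering a label reveals its arm, the arms behind successive new labels form a uniform sample without replacement. At most $ht$ labels are offered by round $t$. With $s=k/(h|G_x|)$, a union bound gives $\mathbb P(a_t\in G_x)\le t/s$. Therefore

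$$\mathbb EN(G_x)\ge\sum_{t=1}^n(1-t/s)_+\ge\frac{\min\{n,s\}-1}2.$$

For the last step, if $n\le s$ the sum is $n-n(n+1)/(2s)\ge(n-1)/2$. If $n>s$, it equals $(s-1)/2+f(1-f)/(2s)$, where $f$ is the fractional part of $s$. Integrate over $x$ and fix a relabeling that attains at least the average. ∎

**Proof of Proposition 1.** (a) Let $V'$ count the bad rounds in which a good arm is offered. If the incumbent is outside $G$, no good arm is offered with probability at most

$$(1-|G|/k)^m\le(1+m|G|/k)^{-1}.$$

This is at most $k/(m|G|)$ times the complementary probability. By the counting in Lemma 3, at most $V'+1$ rounds have an incumbent outside $G$ and a good candidate. Thus

$$\mathbb EN\le\mathbb EV'+\frac k{m|G|}(\mathbb EV'+1)\le\Big(1+\frac km\Big)\mathbb EV'+\frac{2k}{h|G|}.$$

Integrate as in Lemma 1, using $\int_0^{\bar\Delta}V'(G_x)\,dx=\sum_t(\max_{i\in S_t}\mu_i-\mu_{a_t})$.

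(b) Give one arm $g$ mean $\Delta$ and the others mean $0$. The ranker plays $g$ on its $(b+1)$-st and later offers. In every other round, it plays the candidate with the smallest label. Then $R_2\le b\Delta$.

Consider a reference run with zero means in which the smallest label is always played. At most $nh/b=k/2$ arms are offered more than $b$ times. For every other $g$, the run with $\Delta=0$ coincides with the reference run under the same randomness. Summed over these $g$, the number of rounds with $a_t\ne g$ is at least $nk/2-n\ge nk/4$.

Hence some fixed $g$ has at least $n/4$ such rounds in expectation at $\Delta=0$. The law of the run is continuous in $\Delta$ in total variation. For small $\Delta>0$, we obtain $R(n)\ge\Delta n/5=\frac k{10h}b\Delta$. ∎

### A.4 Related Proofs for Corollary 1

We use two facts from [1, Theorem 2 and Lemmas 10–11], valid for any adaptive sequence of plays under the assumptions of Section 5.1:

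- With probability at least $1-1/n$, $\|\hat\theta_t-\theta^*\|_{A_t}\le r$ for all $t\le n$.
- Always, $\sum_{t\le n}\|\phi_{a_t}\|^2_{A_t^{-1}}\le2d\log(1+n/d)$.

On the first event,

$$\mu_{\tilde a_t}\le U_t(\tilde a_t)\le U_t(a_t)\le\mu_{a_t}+2r\|\phi_{a_t}\|_{A_t^{-1}}.$$

The squares of the summands of $I_n$ then add up to at most $H=8r^2d\log(1+n/d)=O(d^2\log^2n)$. A summand is nonzero only when $a_t$ is suboptimal, and the expected number of such rounds is at most $\min\{n,R(n)/\Delta_{\min}\}$. Off the event, $I_n\le2n$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb EI_n\le\sqrt{H\min\{n,R(n)/\Delta_{\min}\}}+2.$$

Theorems 1 and 2 give $R(n)\le C(\mathbb EI_n+D_n)$ for an absolute $C$. The first bound follows directly. The second follows from

$$C\sqrt{HR(n)/\Delta_{\min}}\le\frac{R(n)}2+\frac{C^2H}{2\Delta_{\min}}.\qquad∎$$
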